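# A SHORT PROOF OF THE OETTLI–SCHLÄGER MINIMAX THEOREM

Claude

*Autonomous unpublished manuscript*

Oettli and Schläger proved the minimax equality for a function $f$ on $X\times Y$, with $Y$ compact and $f$ lower semicontinuous in $y$, under any one of two conditions of type A together with any one of eight conditions of type B. We give a short, self-contained proof of all sixteen cases. It consists in comparing a single number with $\sup_X\min_Y f$, and it needs three of the conditions only in a weakened form.

The theorem of Oettli and Schläger [7] brings together the connectedness hypotheses of König [5], [6], the interval hypotheses of Stachó [10] and Komornik [4], and staircase hypotheses in the manner of Simons [8], [9]. Its proof interlaces the levels of the two given conditions in a frame of eight sets, with further sets inserted on demand. The two conditions are then linked by a six-set extension of the abstract connectedness of König and Kindler [1]. The purpose of this note is to show that this apparatus can be dispensed with. We attach to a smallest counterexample one number $c$. Each condition of type A gives $c>\sup_X\min_Y f$, each condition of type B gives the opposite, and neither argument refers to the other. The reduction to two points of $X$ is the usual one in the subject (see, for instance, Komiya's proof [2] of Sion's theorem), and the three subsets of $Y$ from which $c$ is built are adapted from [7]. Other borrowed ideas are credited where they occur. No minimax or intersection theorem is assumed.

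## 1. Preliminaries.

Throughout, $X$ and $Y$ are nonempty topological spaces, not necessarily Hausdorff, $f:X\times Y\to\overline{\mathbb R}$ is a function, and
$$v:=\sup_X\inf_Y f.$$
A *border set* [5] is a set of numbers greater than $v$ whose infimum is $v$. We write $\wedge,\vee$ for minimum and maximum. The empty set counts as finite and connected, $\inf\emptyset=+\infty$, and $\max\emptyset=-\infty$.

For $M\subseteq Y$ and finite $E\subseteq X$, put
$$p_M(x):=\inf_{y\in M}f(x,y),\qquad q_E(y):=\max_{x\in E}f(x,y).$$
If $f$ is upper semicontinuous in $x$, then so is $p_M$. If $f$ is lower semicontinuous on $X\times Y$ and $M$ is compact, then $p_M$ is lower semicontinuous, by the tube lemma.

The connectedness conditions concern the sets
$$X_\lambda(M):=\{x\mid f(x,y)\ge\lambda\ \ \forall y\in M\},\qquad Y_\lambda(E):=\{y\mid f(x,y)\le\lambda\ \ \forall x\in E\}.$$
*Such a condition also counts as satisfied if it holds for the sets defined by strict inequalities.* All arguments below are valid, as written, for both readings.

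## 2. The result.

The conditions carry the same labels as in [7]. Each is stated in the section where it is used.

**Theorem.** *Let $Y$ be compact and $f$ lower semicontinuous in $y$. Assume one of* A1, A2 *for a border set $\Lambda_A$, and one of* B1–B8 *for a border set $\Lambda_B$. Then*
$$\sup_X\min_Y f=\min_Y\sup_X f.$$

In [7] the strict version of a connectedness condition is taken over the border set of the other condition. This is covered here, since our two border sets are arbitrary.

Suppose that the theorem fails, so that $v<\min_Y\sup_X f$. The open sets $\{y\mid f(x,y)>v\}$ then cover $Y$, so $q_E>v$ on $Y$ for some finite $E\subseteq X$. Take $E$ of least cardinality. Since $\min_Y f(x,\cdot)\le v$ for every $x$, the set $E$ contains two distinct points $a_1,a_2$. Let $A:=E\setminus\{a_1,a_2\}$. By minimality, the closed set
$$K(x):=\{y\mid q_A(y)\le v,\ f(x,y)\le v\}$$
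is nonempty for every $x\in X$.

The lower semicontinuous function $q_E$ attains its minimum, so we can choose $\gamma,\gamma'\in\Lambda_A$ and then $\beta,\beta'\in\Lambda_B$ with
$$v<\beta<\beta'<\gamma<\gamma'<\min_Y q_E. \tag{1}$$
(The levels $\beta',\gamma'$ serve only for the staircases.) Define
$$
\begin{aligned}
L_0&:=\{y\mid f(a_1,y)>\gamma,\ f(a_2,y)>\gamma\},\\
L_i&:=\{y\mid q_A(y)\le v,\ f(a_i,y)\le\gamma\},\qquad i=1,2,
\end{aligned}
$$
and abbreviate $p_{L_i}$ to $p_i$ for $i=0,1,2$. The sets $L_1,L_2$ are closed, hence compact. As $\emptyset\ne K(x)\subseteq L_0\cup L_1\cup L_2$, we have
$$p_0\wedge p_1\wedge p_2\le v\quad\text{on }X. \tag{2}$$
Since $q_E>\gamma$, we have $f(a_2,\cdot)>\gamma$ on $L_1$ and $f(a_1,\cdot)>\gamma$ on $L_2$. Therefore
$$p_0(a_2)\wedge p_1(a_2)\ge\gamma,\qquad p_0(a_1)\wedge p_2(a_1)\ge\gamma. \tag{3}$$
Now let
$$U:=\{x\mid p_0(x)\ge\beta\},\qquad c:=\inf_U\,(p_1\vee p_2).$$
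The theorem follows from two independent claims.

**Claim A.** *Each of* A1, A2 *implies $c>v$.*

Fix $\delta<\delta'<\beta$ with $\delta,\delta'\in\Lambda_A$, and suppose $c\le v$. Then there are $a\in U$ and $y_i\in L_i$ with $f(a,y_i)<\delta$ for $i=1,2$. With $A':=A\cup\{a\}$ this gives
$$q_{A'}(y_i)<\delta,\qquad f(a_i,y_i)\le\gamma,\qquad i=1,2. \tag{4}$$
It remains to find a point $y\in L_0$ with $f(a,y)\le\delta'$, for this contradicts $a\in U$.

**Claim B.** *Each of* B1–B8 *implies $c\le v$.*

Suppose $c>v$, and fix $\alpha\in\Lambda_B$ with $\alpha<c\wedge\beta$. At any point of $U$, one of $p_1,p_2$ is at most $v$ by (2), and the other is at least $c$. So $U$ is the disjoint union of the two sets
$$D_i:=\{x\in U\mid p_i(x)\ge\alpha\}=\{x\in U\mid p_i(x)>\alpha\},\qquad i=1,2. \tag{5}$$
By (3), $a_2\in D_1$ and $a_1\in D_2$. It remains to show that each of B1–B8 excludes such a splitting.

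## 3. Connectedness.

We begin with the conditions that come from König's theorems [5].

**A1.** *$Y_\lambda(E')$ is connected for all $\lambda\in\Lambda_A$ and all nonempty finite $E'\subseteq X$.*

The two sets $\{y\in Y_{\delta'}(A')\mid f(a_i,y)\le\gamma\}$ are closed in $Y_{\delta'}(A')$, and they are nonempty by (4). They are disjoint, because a common point would have $q_E\le\gamma$. So some $y$ in the connected set $Y_{\delta'}(A')$ lies in neither. Then $y\in L_0$ and $f(a,y)\le\delta'$, as required.

**B1.** *$f$ is upper semicontinuous in $x$, and $X_\lambda(M)$ is connected for all $\lambda\in\Lambda_B$ and all $M\subseteq Y$.*

**B2.** *$f$ is lower semicontinuous on $X\times Y$, and $X_\lambda(M)$ is connected for all $\lambda\in\Lambda_B$ and all $M\subseteq Y$.*

The connected set $S:=X_\beta(L_0)$ lies in $U$ and contains $a_1,a_2$. It is thus partitioned into the nonempty sets $S\cap D_1$ and $S\cap D_2$. By (5) and the semicontinuity of $p_1,p_2$, both are closed in $S$ under B1, and both are open in $S$ under B2. This is impossible.

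## 4. Finite intersections.

The next two conditions originate with Komiya [3] and König [6]. In [7], B3 asks for continuity on $X\times Y$; we need continuity in $x$ only. The connectedness of $X$ appears here as the case $M=\emptyset$.

**B3.** *$X$ is compact, $f$ is continuous in $x$, and $X_\lambda(M)$ is connected for all $\lambda\in\Lambda_B$ and all finite $M\subseteq Y$.*

**B4.** *$X$ is compact and normal, $f$ is upper semicontinuous in $x$, and $X_\lambda(M)$ is connected for all $\lambda\in\Lambda_B$ and all finite $M\subseteq Y$.*

König's compactness argument handles both. Let $X$ be compact and $f$ upper semicontinuous in $x$, and let $O_i\supseteq D_i$ be any open sets. Together with the open sets $\{x\mid f(x,y)<\beta\}$, $y\in L_0$, they cover $X$. Hence
$$\{x\mid p_M(x)\ge\beta\}\subseteq O_1\cup O_2\quad\text{for some finite }M\subseteq L_0. \tag{6}$$
If $O_1,O_2$ are disjoint, they disconnect $X_\beta(M)$, which contains $a_1$ and $a_2$. So we only have to separate the disjoint closed sets $D_1,D_2$ by open sets.

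Under B4 this is the definition of normality. Under B3 the map $\Phi:x\mapsto f(x,\cdot)$ into the Hausdorff product space $\overline{\mathbb R}^{\,Y}$ is continuous. The compact sets $\Phi(D_1),\Phi(D_2)$ are disjoint, since membership of $x$ in $D_i$ depends only on $\Phi(x)$. They therefore have disjoint open neighbourhoods, and we take the preimages of these.

## 5. Intervals.

The space $X$ is an *interval space* if each pair $x_1,x_2$ is assigned a connected set $[x_1,x_2]\subseteq X$ containing both points. The function $f$ is then *quasiconcave in $x$* if $f(x,y)\ge f(x_1,y)\wedge f(x_2,y)$ whenever $x\in[x_1,x_2]$ and $y\in Y$. In that case the connected set $S:=[a_1,a_2]$ lies in $U$. As in Section 3, it suffices to show that $S\cap D_1$ and $S\cap D_2$ are closed in $S$.

**B5.** *$X$ is an interval space, $f$ is quasiconcave in $x$, and the restriction of each $f(\cdot,y)$ to each interval is upper semicontinuous.*

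Here $p_1,p_2$ are upper semicontinuous on $S$, and closedness follows from (5).

**B6.** *$X$ is an interval space, $f$ is quasiconcave in $x$, and the restriction of each $f(\cdot,y)$ to each interval is lower semicontinuous. Moreover, any points $s,t$ of an interval $[x_1,x_2]$ satisfy*
$$\bigl(s\in[x_1,t]\ \text{ or }\ t\in[x_1,s]\bigr)\quad\text{and}\quad\bigl(s\in[t,x_2]\ \text{ or }\ t\in[s,x_2]\bigr).$$

The condition in [7] requires a first and a last element, in this sense, in every nonempty finite subset of an interval; pairs are enough for us. The idea of the argument is Tuy's [11], as presented in [7].

Let $s,t\in S\cap D_1$, say with $s\in[a_1,t]$. Quasiconcavity gives $K(s)\subseteq K(a_1)\cup K(t)$. But $K(a_1)\subseteq L_1$, and $K(s)$ misses $L_1$ because $p_1(s)>v$. Hence $K(s)\subseteq K(t)$.

The nonempty closed sets $K(s)$, $s\in S\cap D_1$, thus form a chain, and by compactness they have a common point $y$. In particular $y\in K(a_2)\subseteq L_2$, so $f(\cdot,y)\ge p_2>v$ on $D_2$. Consequently
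$$S\cap D_1=\{x\in S\mid f(x,y)\le v\},$$
which is closed in $S$. Exchanging the indices and using $[t,a_2]$ in place of $[a_1,t]$ shows that $S\cap D_2$ is closed in $S$ too.

## 6. Staircases.

The last three conditions, derived in [7] from those of Simons [8], [9], are instances of one definition. Let $T,Z$ be sets, $h:T\times Z\to\overline{\mathbb R}$, $Z'\subseteq Z$, and $\kappa>\lambda>\mu>\nu$. We say that $h$ *has staircases on $Z'$ for $(\kappa,\lambda,\mu,\nu)$* if the following holds.

For all $\sigma,\tau<\nu$ in $h(T\times Z)$ there are $\sigma_0,\dots,\sigma_m$, $\tau_0,\dots,\tau_n$, $\lambda_0,\dots,\lambda_{m+n}$ in $\overline{\mathbb R}$ with
$$\sigma_0\le\sigma,\qquad\tau_0\le\tau,\qquad\sigma_m=\tau_n=\nu,\qquad\kappa=\lambda_0\ge\dots\ge\lambda_{m+n}=\lambda,$$
such that, given $j<m+n$, $k<m$, $l<n$ and $s_1,s_2\in T$, some $t\in T$ satisfies, for all $z\in Z'$,
$$
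\begin{aligned}
h(s_1,z)\ge\lambda_j,\quad h(s_2,z)\ge\lambda_j&\ \Longrightarrow\ h(t,z)\ge\lambda_{j+1},\\
h(s_1,z)\ge\mu,\quad h(s_2,z)\ge\sigma_k&\ \Longrightarrow\ h(t,z)\ge\sigma_{k+1},\\
h(s_1,z)\ge\tau_l,\quad h(s_2,z)\ge\mu&\ \Longrightarrow\ h(t,z)\ge\tau_{l+1}.
\end{aligned}\tag{7}
$$

The following is the climbing argument of [7, Lemma 2], recast as a maximal choice. In this form it applies directly to all three conditions.

**Lemma.** *Let $h$ have staircases on $Z_0\cup Z_1\cup Z_2$ for $(\kappa,\lambda,\mu,\nu)$, and put $r_i(t):=\inf_{z\in Z_i}h(t,z)$. Assume that*

- *the infima $r_1(t),r_2(t)$ are attained whenever they are less than $\nu$;*
- *$r_0\wedge r_1\wedge r_2<\nu$ on $T$;*
- *for $i=1,2$ there is $t_i\in T$ with $r_0(t_i)\ge\kappa$ and $r_i(t_i)\ge\mu$.*

*Then some $t\in T$ satisfies $r_0(t)\ge\lambda$ and $r_1(t)\vee r_2(t)<\mu$.*

For the proof, write $r:=(r_0,r_1,r_2)$ and order triples componentwise. The numbers $\sigma:=r_1(t_2)$ and $\tau:=r_2(t_1)$ are less than $\nu$, hence values of $h$, so we may take staircases for them. Consider the pairs $(k,l)$, with $0\le k\le m$ and $0\le l\le n$, for which there exist $s_1,s_2\in T$ such that
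$$r(s_1)\ge(\lambda_{k+l},\mu,\tau_l),\qquad r(s_2)\ge(\lambda_{k+l},\sigma_k,\mu).$$
The points $t_1,t_2$ show that $(0,0)$ is such a pair. Choose one with $k+l$ maximal. No point has $r\ge(\nu,\nu,\nu)$, so $k<m$ and $l<n$. With $j=k+l$, the three lines of (7), applied on $Z_0,Z_1,Z_2$ respectively, give a point $t$ with
$$r(t)\ge(\lambda_{k+l+1},\sigma_{k+1},\tau_{l+1}).$$
If $r_1(t)\ge\mu$, the points $t,s_2$ yield the pair $(k,l+1)$. If $r_2(t)\ge\mu$, the points $s_1,t$ yield $(k+1,l)$. Maximality rules out both, and the lemma is proved.

**A2.** *For all $\kappa<\lambda<\mu<\nu$ in $\Lambda_A$, the function $h(y,x):=-f(x,y)$ has staircases for $(-\kappa,-\lambda,-\mu,-\nu)$ on every nonempty finite subset of $X$.*

Apply the lemma with the levels $(-\delta,-\delta',-\gamma,-\gamma')$, the sets $A',\{a_1\},\{a_2\}$, and $t_i:=y_i$. Its hypotheses hold by (4) and because $r_0\wedge r_1\wedge r_2\le-q_E<-\gamma'$. We obtain $y$ with $q_{A'}(y)\le\delta'$ and $f(a_i,y)>\gamma$ for $i=1,2$. This is the point required for Claim A.

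**B7.** *For all $\kappa>\lambda>\mu>\nu$ in $\Lambda_B$, $f$ has staircases for $(\kappa,\lambda,\mu,\nu)$ on $Y$.*

Choose $\alpha'<\alpha$ in $\Lambda_B$. Apply the lemma with the levels $(\beta',\beta,\alpha,\alpha')$, the sets $L_0,L_1,L_2$, and $t_1:=a_2$, $t_2:=a_1$. Its hypotheses hold by (2), (3), and the lower semicontinuity of $f(x,\cdot)$ on the compact sets $L_1,L_2$. We obtain a point of $U$ outside $D_1\cup D_2$, a contradiction.

**B8.** *$X$ is compact, $f$ is continuous in $x$, and for all $\kappa>\lambda>\mu>\nu$ in $\Lambda_B$, $f$ has staircases for $(\kappa,\lambda,\mu,\nu)$ on every nonempty finite subset of $Y$.*

Here again [7] assumes continuity on $X\times Y$. With $\alpha'$ as above, the open sets $\{x\mid f(x,y)<\alpha'\}$, $y\in L_0\cup L_1\cup L_2$, cover $X$ by (2). So there are finite sets $N_i\subseteq L_i$ with
$$p_{N_0}\wedge p_{N_1}\wedge p_{N_2}<\alpha'\quad\text{on }X.$$
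For $i=1,2$, the set $O_i:=\{x\mid p_{N_i}(x)>\alpha\}$ is open and contains $D_i$. Take $M$ as in (6), enlarged so as to contain $N_0$. Passing to subsets of the $L_i$ preserves (3), so the lemma applies as for B7, now with the finite sets $M,N_1,N_2$. It gives a point outside $O_1\cup O_2$ at which $p_M\ge\beta$, contrary to (6).

This establishes both claims, and with them the theorem.

## 7. Some remarks.

The saving over [7] comes from the number $c$. There, the conditions of type B are applied to relations among several level sets, which must first be derived from the condition of type A. The lower levels of the two conditions therefore have to be interlaced beforehand. Here $\delta,\delta'$ occur only in Claim A, the levels $\alpha,\alpha'$ occur only in Claim B, and the two pairs are never compared. Moreover, the gap between $v$ and $c$ lets the same partition (5) be described by weak and by strict inequalities, so it serves all eight conditions without intermediate level sets. Finally, the projection lemma [7, Lemma 1], used there for B3 and B8, is not needed, and joint continuity disappears with it.

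In B2, by contrast, lower semicontinuity in each variable separately is not enough for general topological spaces. König's question on this point is recorded as open in [7, Section 5]. The space $X$ in the following example is not Hausdorff, and we claim nothing about the Hausdorff case.

Let $Y:=[0,1]$, and let $X$ be the set of closed subintervals of $Y$ of positive length. Put $f(x,y):=0$ if $y\in x$ and $f(x,y):=1$ otherwise. Give $X$ the topology with base $\{x\mid x\cap N=\emptyset\}$, where $N\subseteq Y$ is finite. Then $f$ is lower semicontinuous in each variable, $v=0$, and A1 holds for the border set $(0,1)$.

For $0<\lambda<1$, the set $X_\lambda(M)$ consists of the intervals missing $M$. Each of its members has a subinterval in $X$ missing any prescribed finite set. Hence any two nonempty relatively open subsets of $X_\lambda(M)$ meet, and $X_\lambda(M)$ is connected. Nevertheless, $\min_Y\sup_X f=1$.
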